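# The Limit of Acceleration in Sparse Recovery from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hard thresholding pursuit, compressive sensing, phase transition, matrix–vector complexity, approximate message passing.

**Abstract.** Accelerated hard thresholding algorithms use the sensing matrix $A\in\mathcal R^{M\times N}$ only through products with $A$ and $A^*$. We determine what any algorithm of this kind can recover when $A$ is Gaussian. Let the signal have $s$ nonzero entries on a random support, drawn independently from the law of a variable $X$ with finite variance. Let $s\to\infty$, $s=o(N)$ and $M\sim\alpha s\ln(N/s)$. Without noise, the threshold is
$$\alpha_*=2\sup_{\tau>0}\tau^{-2}\,\mathbb E[X^2;|X|\le\tau].$$
Above it, a graded form of accelerated hard thresholding pursuit converges linearly. Below it, if the law of $X$ has an absolutely continuous part, every adaptive algorithm needs $\Omega(s)$ products to reach a small relative error, and $s+1$ products determine the signal. With Gaussian noise of fixed relative size, the lower bound needs no continuity and extends to $\Omega(M)$ products. We find the optimal error for all but countably many $\alpha$. For i.i.d. signals with $M\sim\alpha N$, under the same noise or continuity assumption and for all but countably many $\alpha$, we prove that improving on Bayesian approximate message passing takes $\Omega(N)$ products. Its optimality was previously known for a bounded number of iterations.

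## 1. Introduction

In compressive sensing, an $s$-sparse vector $x\in\mathcal R^N$ is to be found from
$$y=Ax+\sigma\xi . \tag{1}$$
Throughout this paper, $A\in\mathcal R^{M\times N}$ and $\xi\in\mathcal R^M$ have independent standard normal entries and are independent of $x$. For $\sigma=0$, exhaustive search succeeds almost surely with $M=s+1$. Basis pursuit (BP) needs about $2s\ln(N/s)$ rows when $s\ll N$, whatever the sizes of the nonzero entries [1]. A cheaper method is the hard thresholding pursuit (HTP) of Foucart [2]:
$$S_n=C_s\big(x_{n-1}+M^{-1}A^*(y-Ax_{n-1})\big),\qquad x_n=\arg\min_{\mathrm{supp}(z)\subseteq S_n}\|y-Az\|,$$
where $C_s$ selects the indices of $s$ entries of largest modulus.

Zhao, Du, Sun and Cheng [3] replace the least squares step by an arbitrary convergent "Algorithm X", such as the Nesterov method or the conjugate gradient (CG) method. They give a linear rate under a restricted isometry condition. In tests on Gaussian and Bernoulli vectors, their schemes reconstruct about as well as the version with a plain gradient solver. This raises a question about the whole class. *How many measurements does a given kind of signal require if Algorithm X, and the outer loop as well, may be any procedure built from products with $A$ and $A^*$?*

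Restricted isometry arguments give sufficient conditions with large constants [4]. Greedy methods are known to benefit from decaying entries [5, 6]. The condition under which entries can be detected in order of size appears in successive decoding of superposition codes [7], and Takeuchi [8] derives thresholds for approximate message passing (AMP) with sublinear sparsity. When $M$ is proportional to $N$, AMP follows a scalar recursion [9], which can stall although the data determine the signal [10]. These results concern particular algorithms.

The closest general lower bounds are those of Celentano, Montanari and Wu [11] and Montanari and Wu [12]. They prove that Bayesian AMP is optimal among first order methods with Lipschitz updates, when $M$ is proportional to $N$ and the number of iterations stays fixed as $N\to\infty$. Overlap gaps [13] and low-degree bounds [14] give evidence of hardness for other classes of methods. Lower bounds for arbitrary adaptive products are known for eigenvector computation [15] and for ill-conditioned linear regression [16].

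In this paper we answer the question for Gaussian matrices and signals with i.i.d. nonzero entries. The lower bounds assume either noise of fixed relative size or an entry law with an absolutely continuous part.

- For $s=o(N)$ we find the sharp threshold. The scheme of [3] attains it once its support size is raised gradually, and no algorithm with $o(s)$ products does better (Theorem 3.1).
- For $M$ proportional to $N$ we extend the optimality of AMP in model (1), for all but countably many sampling ratios, from $O(1)$ iterations to $cN$ products with arbitrary computation between them (Theorem 3.2).
- Both lower bounds follow from a nonasymptotic comparison with denoising, which does not require i.i.d. entries (Theorem 3.3).

Since $M$ products reveal the whole matrix, no restriction on the number of products is meaningful beyond order $M$. Our bounds count products, and they make no claim about general polynomial time algorithms.

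Section 2 collects the probabilistic tools. Section 3 gives the algorithm, the theorems and their proofs. Section 4 evaluates the threshold, and Section 5 concludes.

## Notations

The entries of $x$ are $x(j)$. The vector $x_S$ agrees with $x$ on $S$ and vanishes on the complement $\overline S$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathrm{tail}_k(x)=\|x-x_{C_k(x)}\|$. We write $\phi_d$ for the centered Gaussian density with variance $d$ in each direction, on the line or subspace containing its argument. "With high probability" (w.h.p.) means with probability tending to one. Random $o(\cdot)$ terms are meant in probability, and $\sup\emptyset=0$.

Fix $\alpha>0$, $\nu\ge0$ and a real random variable $X$ with $\mathbb EX^2<\infty$. We consider two models.

**Model I.** Here $s\to\infty$, $s/N\to0$, $M/(sL)\to\alpha$ with $L=\ln(N/s)$, and $\sigma^2=\nu s$. The support $S$ of $x$ is a uniform set of size $s$. The entries on $S$ are independent copies of $X$, and $\mathbb P(X=0)=0$. Put
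$$\Psi(\tau)=\mathbb E[X^2;|X|\le\tau],\qquad \mathcal E_1(\alpha)=\sup\{\Psi(\tau):\ \tau>0,\ \alpha\tau^2<2(\Psi(\tau)+\nu)\}.$$
For $\nu=0$, we have $\mathcal E_1(\alpha)>0$ exactly when $\alpha<\alpha_*=2\sup_\tau\Psi(\tau)/\tau^2$.

**Model II.** Here $N\to\infty$, $M/N\to\alpha$ and $\sigma^2=\nu N$. All entries of $x$ are independent copies of $X$, which may have an atom at zero. Let $\mathrm{mmse}(\lambda)$ be the least mean square error in estimating $X$ from $X+Z/\sqrt\lambda$, with $Z$ an independent standard normal. Put
$$\mathcal E_2(\alpha)=\sup\{\mathrm{mmse}(\lambda):\ \lambda>0,\ \alpha<\lambda(\mathrm{mmse}(\lambda)+\nu)\}.$$

Both $\mathcal E_1$ and $\mathcal E_2$ are nonincreasing, so they are continuous outside a countable set.

## 2. Preliminaries

**2.1 Matrix–vector algorithms.** An *algorithm with $T$ products* receives $y$, requests $T$ products of the form $Av$ or $A^*u$, and returns $\hat x$. The requests and the output are arbitrary Borel functions of the earlier data and an independent random seed. The algorithm may know $\sigma$ and the law of $x$. Reading a row or a column counts as one product.

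For lower bounds we may fix the seed. After adding requests and orthogonalizing, we may assume that round $t$ requests first $A^*u_t$ and then $Av_t$, where $(u_t)$ and $(v_t)$ are orthonormal sequences. We only need fewer than $\min(M,N)$ rounds.

Let $P_t$ and $Q_t$ project onto $\{u_1,\dots,u_t\}^\perp$ and $\{v_1,\dots,v_t\}^\perp$. The new parts of the answers are
$$w_t=Q_{t-1}A^*u_t,\qquad a_t=P_tAv_t .$$
The *transcript* $(y,w_1,a_1,w_2,\dots)$ determines all requests and answers. The following quantities are functions of $x$ and the transcript:
$$\theta_t=\langle v_t,x\rangle,\qquad d_t=\|Q_tx\|^2+\sigma^2=d_0-\sum_{i\le t}\theta_i^2,\qquad r_t=P_t\Big(y-\sum_{i\le t}\theta_ia_i\Big),$$
$$b_t=\langle u_t,r_{t-1}\rangle,\qquad \mu_t=b_t/d_{t-1}.$$
The next lemma is the Gaussian conditioning argument of [17, 9].

**Lemma 2.1** *Given $x$, we have $y\sim\mathcal N(0,d_0I)$. If $d_{t-1}>0$, the laws of $w_t$ and $a_t$, given $x$ and the preceding part of the transcript, are as follows.*

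*(i) The vector $w_t$ is standard Gaussian in the range of $Q_{t-1}$, conditioned on $\langle w_t,x\rangle+\sigma Z=b_t$ for an independent standard normal $Z$. Equivalently,*
$$w_t=\mu_tQ_{t-1}x+e_t,\qquad e_t\sim\mathcal N\big(0,\ Q_{t-1}-Q_{t-1}xx^*Q_{t-1}/d_{t-1}\big). \tag{2}$$

*(ii) We have*
$$a_t\sim\mathcal N\Big(\frac{\theta_t}{d_{t-1}}P_tr_{t-1},\ \frac{d_t}{d_{t-1}}P_t\Big). \tag{3}$$

*Proof.* Put $\tilde A=[A,\xi]$ and $\tilde x=(x,\sigma)$, so that $y=\tilde A\tilde x$. Extend each $Q_t$ by the identity on the last coordinate. With each left product, reveal $\langle u_t,\xi\rangle$ as well.

Given $x$, every observation is linear in $\tilde A$, with coefficients determined by earlier observations. By induction, the unexplored block $P\tilde AQ$, for the current projections $P,Q$, is a standard Gaussian block conditioned only on its value at $Q\tilde x$. Before $w_t$ is revealed this value is $r_{t-1}$, and before $a_t$ it is $P_tr_{t-1}$. In both cases $\|Q\tilde x\|^2=d_{t-1}$. Gaussian regression gives (i) and (ii). These laws do not involve the extra revealed numbers, which can therefore be dropped from the conditioning. ∎

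By (2), a left product acts like a noisy observation of $x$ with amplitude $\mu_t$. We now bound the sum of the squared amplitudes, regardless of the number of rounds. Define
$$p_t=\sum_{i\le t}\mu_iu_i+r_t/d_t .$$
Since $\langle u_i,p_t\rangle=\mu_i$ for $i\le t+1$, we have $\sum_{i\le t+1}\mu_i^2\le\|p_t\|^2$.

**Lemma 2.2** *For $R>0$, $0<\varepsilon<1$ and each $t\ge0$,*
$$\mathbb P\big(d_t>R,\ \|p_t\|^2>(1+\varepsilon)M/R\big)\le e^{-\varepsilon^2M/8}.$$

*Proof.* Fix $x$ with $d_0>R$. Then $p_0\sim\mathcal N(0,I/d_0)$. From $r_i=P_ir_{i-1}-\theta_ia_i$ we obtain
$$p_i-p_{i-1}=\frac{r_i}{d_i}-\frac{P_ir_{i-1}}{d_{i-1}}=-\frac{\theta_i}{d_i}\Big(a_i-\frac{\theta_i}{d_{i-1}}P_ir_{i-1}\Big).$$
By (3), this increment is conditionally centered Gaussian with covariance $(1/d_i-1/d_{i-1})P_i$.

The number $d_i$ is determined before $a_i$ is drawn, so we may switch off all increments with $d_i\le R$. Call the resulting sum $p$. It equals $p_t$ when $d_t>R$. Its conditional covariances, including that of $p_0$, add up to at most $I/R$. Hence $\mathbb Ee^{\langle h,p\rangle}\le e^{\|h\|^2/(2R)}$ for all $h$. Averaging over $h\sim\mathcal N(0,\gamma RI)$ gives
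$$\mathbb Ee^{\gamma R\|p\|^2/2}\le(1-\gamma)^{-M/2},\qquad 0<\gamma<1. \tag{4}$$
Apply Markov's inequality with $\gamma=\varepsilon/(1+\varepsilon)$, and use $\varepsilon-\ln(1+\varepsilon)\ge\varepsilon^2/4$. ∎

**2.2 Restricted isometry near the support.** Let $G=\tilde A^*\tilde A/M-I$ and $S^+=S\cup\{N+1\}$. Write $G_{J,J'}$ for a submatrix.

**Lemma 2.3** *In Model I, w.h.p. the following bounds hold uniformly over $J\subseteq\overline S$ with $|J|\le2s$, where $\kappa_J=\sqrt{2|J|/(\alpha s)}$:*
$$\|G_{S^+\cup J,\,S^+\cup J}\|\le2\kappa_J+\kappa_J^2+o(1),\qquad \|G_{J,S^+}\|\le\kappa_J+o(1). \tag{5}$$

*Proof.* The singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, lie within $\sqrt q+h$ of $\sqrt p$, except with probability $2e^{-h^2/2}$ [18]. There are at most $e^{jL+s}$ sets $J$ of size $j$. Take $h=\sqrt{2jL+4s}$, so that $h/\sqrt M=\kappa_J+o(1)$. A union bound over the matrices $\tilde A(:,S^+\cup J)$ gives the first inequality.

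Next write $\tilde A(:,S^+)=OU$, where $O$ has $s+1$ orthonormal columns and $\|U\|=(1+o(1))\sqrt M$. The matrix $A(:,J)^*O$ is standard Gaussian. By the same union bound, its norm is at most $\sqrt j+\sqrt{s+1}+h$. This gives the second inequality. ∎

## 3. Convergence analysis

We make one change to the scheme of [3]: the support grows to size $s$ over $K$ iterations. This is a block version of the grading in [5].

**Algorithm 1** Graded hard thresholding pursuit via Algorithm X

> **Require:** $s$, $K$ and Algorithm X. Set $x_0=0$.
>
> **for** $n=1,2,\dots$
>
> 1. Set $s_n=\lceil s\min(n/K,1)\rceil$ and $z_n=x_{n-1}+M^{-1}A^*(y-Ax_{n-1})$.
> 2. Set $S_n=C_{s_n}(z_n)$.
> 3. Starting from $(z_n)_{S_n}$, apply Algorithm X to the least squares problem on $S_n$, and call the result $x_n$.

Let $x_n^*$ be the exact least squares solution on $S_n$. We assume that Algorithm X uses a bounded number of products and returns a vector supported on $S_n$. We also assume that, for a fixed $\Gamma$,
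$$\|x_n-x_n^*\|\le\Gamma\|(z_n)_{S_n}-x_n^*\|\quad\text{whenever }\|G_{S_n,S_n}\|\le1/2. \tag{6}$$
This covers any fixed number of CG steps, and any fixed number of gradient or Nesterov steps with step size $1/(2M)$.

**Theorem 3.1** *Consider Model I, and let $\beta>0$.*

*(a) Suppose that $\nu>0$, or that the law of $X$ has a nonzero absolutely continuous part. There is $c>0$ such that every algorithm with at most $cM$ products (if $\nu>0$), or at most $cs$ products (if $\nu=0$), satisfies w.h.p.*
$$\|\hat x-x\|^2\ge s\,(\mathcal E_1(\alpha)-\beta).$$

*(b) Let $0<\alpha'<\alpha$. For every sufficiently large fixed $K$, there is a fixed $n_0<K$ such that Algorithm 1 satisfies w.h.p.*
$$\|x_{n_0}-x\|^2\le s\,(\mathcal E_1(\alpha')+\beta).$$

*(c) Let $\nu=0$ and $\alpha>\alpha_*$. For every sufficiently large fixed $K$, w.h.p. Algorithm 1 satisfies*
$$\|x_n-x\|\le4^{K-n}\|x\|\quad\text{for all }n\ge K.$$

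**Theorem 3.2** *Consider Model II, and let $\beta>0$. Suppose that $\nu>0$, or that the law of $X$ has a nonzero absolutely continuous part. There is $c>0$ such that every algorithm with at most $cN$ products satisfies w.h.p.*
$$\|\hat x-x\|^2\ge N(\mathcal E_2(\alpha)-\beta).$$
*For every $0<\alpha'<\alpha$, AMP with suitable denoisers reaches squared error at most $N(\mathcal E_2(\alpha')+\beta)$ w.h.p. with a bounded number of products.*

The last assertion is a known consequence of [9], included to show sharpness. At each continuity point of $\mathcal E_1$ or $\mathcal E_2$, a bounded number of products thus comes arbitrarily close to the stated error. Any fixed improvement on it costs order $s$, $M$ or $N$ products, according to the case.

Some assumption of noise or continuity is necessary. For a noiseless vector with entries in $\{0,\pm1\}$, a single row of $A$ determines $x$ almost surely.

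Both lower bounds come from the following comparison, in which $g\sim\mathcal N(0,I_N)$ is independent of $x$.

**Theorem 3.3** *For $0<\varepsilon<1$ and $B\ge1$ there is $c>0$ with the following property. Let $D>0$, $R=D+\sigma^2$ and $\lambda\ge(1+\varepsilon)M/R$. Let $x$ be a random vector with $\|x\|^2\le BR$, such that every Borel map $f$ satisfies*
$$\mathbb P\big(\|f(x+g/\sqrt\lambda)-x\|^2\le D+\varepsilon R\big)\le e^{-\varepsilon M}. \tag{7}$$
*Assume one of the following.*

*(N) We have $\sigma^2\ge R/B$. In this case put $m=M$.*

*(C) We have $\sigma=0$. For some $1\le m\le M$, there are $m$ fixed coordinates of $x$ that are independent of each other and of the rest. Each has modulus at most $B\sqrt{R/m}$ and a density bounded by $B\sqrt{m/R}$.*

*Then every algorithm with at most $cm$ products satisfies*
$$\mathbb P(\|\hat x-x\|^2\le D)\le c^{-1}e^{-cm}.$$

The idea is that a denoiser can imitate the algorithm after guessing about two scalars per round. Lemma 2.2 shows that its one observation is strong enough to generate all the left products. The guesses need only constant precision, so their cost is smaller than the exponent in (7). Likelihood ratios restricted to a good event were also used for query lower bounds in [15].

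**Proof of Theorem 3.3.** Rescale so that $R=1$. By conditioning on the seed, (7) also holds for randomized $f$. We may therefore append zeros to $x$, and independent columns to $A$, so that $N\ge M$.

Below, $C$ denotes constants depending only on $B$. We first choose a small $\eta=\eta(B,\varepsilon)$ and then a much smaller $c$. We may assume $cm\ge1$, since otherwise the conclusion is trivial.

In case (C), let $x^0$ be the part of $x$ on $k=\lfloor\eta^2m/B^2\rfloor$ of the special coordinates. In case (N), let $x^0=0$. Put $x^1=x-x^0$. Then $\|x^0\|\le\eta$, and $x^0,x^1$ are independent.

Add one round so that $\hat x$ lies in the span of the $v_t$. There are at most $2cm$ rounds, and $\|\hat x-x\|^2\le D$ implies that the last $d_t$ is at most $1$. Taking $f=0$ in (7) gives $\mathbb P(d_0\le1)\le e^{-\varepsilon M}$. It remains to bound, for each $1\le n\le2cm$, the probability of
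$$E_n=\{d_{n-1}>1\ge d_n\}.$$
Fix $n$. This event depends only on $x$ and $Y=(y,w_1,a_1,\dots,a_{n-1},w_n)$, because $Y$ determines $v_n$.

*Step 1: a good event.* In case (C), let $W_t\in\mathcal R^k$ be the restriction of $A^*u_t$ to the coordinates of $x^0$. Let $\Delta_t$ be its distance from the span of $W_1,\dots,W_{t-1}$. Define $E_n'\subseteq E_n$ by the conditions

1. $\|p_t\|^2\le(1+\varepsilon)M$ for all $t<n$;
2. $\|[a_1,\dots,a_{n-1}]\|\le C\sqrt M$;
3. $\sum_{t\le n}\langle e_t,x\rangle^2\le\eta^2M$ and $\sum_{t\le n}\langle e_t,x^1\rangle^2\le\eta^2M$;
4. in case (C), $\Delta_t^2\ge k/4$ for all $t\le n$.

We claim that
$$\mathbb P(E_n\setminus E_n')\le Cn\,e^{-c_1m} \tag{8}$$
for some $c_1=c_1(B,\varepsilon,\eta)>0$. As in Lemma 2.2, increments are switched off once $d_t\le1$. That lemma handles condition 1.

For condition 2, the conditional mean of $a_t$ is $\theta_tP_tp_{t-1}$. Under condition 1, the matrix of these means has Frobenius norm at most $\sqrt{2BM}$. For the matrix of centered parts, the bilinear form at two fixed unit vectors is a sum of conditionally centered Gaussian increments of total variance at most one. A union bound over $1/4$-nets of the two spheres bounds its norm by $C\sqrt M$, except with probability $e^{-M}$.

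In condition 3, each inner product is conditionally centered Gaussian with variance at most $B$. As in (4), each sum exceeds $\eta^2M$ with probability at most $2^{n/2}e^{-\eta^2M/(4B)}$.

For condition 4, take $c$ so small that $n\le k/4$. Consider the vectors supported on the $k$ coordinates and orthogonal to $x$ and to all $v_i,W_i$ with $i<t$. They form a space of dimension at least $k/2$. By (2), the projection of $A^*u_t$ onto this space is conditionally standard Gaussian, and its length is at most $\Delta_t$. The lower tail bound for a chi-square variable completes the proof of (8).

*Step 2: the law of the transcript.* Let $\Lambda$ be the measure on transcripts under which $y$ has Lebesgue measure, and each subsequent $w_t$ or $a_t$ is standard Gaussian in the range of $Q_{t-1}$ or $P_t$. We work on $\{d_{n-1}>1\}$.

Relative to its standard Gaussian law, (3) has density $\phi_{d_t}(r_t)/\phi_{d_{t-1}}(P_tr_{t-1})$. Also,
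$$\phi_{d_{t-1}}(r_{t-1})=\phi_{d_{t-1}}(b_t)\,\phi_{d_{t-1}}(P_tr_{t-1}).$$
Hence the densities of $y,a_1,\dots,a_{n-1}$ multiply to
$$F=\phi_{d_{n-1}}(P_nr_{n-1})\prod_{t\le n}\phi_{d_{t-1}}(b_t)=\det(2\pi\Sigma)^{-1/2}\exp\big(-\tfrac12\rho^*\Sigma^{-1}\rho\big), \tag{9}$$
where
$$\Sigma=\sum_{t\le n}d_{t-1}u_tu_t^*+d_{n-1}P_n,\qquad \rho=y-\sum_{t<n}\theta_ta_t=\Sigma p_{n-1}.$$
Here we used $a_i\perp u_t$ for $i\ge t$. For fixed $Y$, the factor $F$ depends on $x$ only through $d_0$ and $\theta=(\theta_t)_{t\le n}$.

To describe the left products, put
$$\ell_t=b_t-\langle w_t,x\rangle=\langle u_t,y\rangle-\langle A^*u_t,x\rangle,$$
$$H=\exp\sum_{t\le n}\Big(\mu_t\langle w_t,x\rangle-\tfrac12\mu_t^2\|Q_{t-1}x\|^2\Big).$$

In case (N), Lemma 2.1(i) gives $w_t$ the relative density $\phi_{\sigma^2}(\ell_t)/\phi_{d_{t-1}}(b_t)$. Since $-\ell_t^2/(2\sigma^2)\le-\mu_t\ell_t+\mu_t^2\sigma^2/2$, the law of $Y$ given $x$ is at most
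$$(d_0/\sigma^2)^{n/2}FH\,\Lambda(dY)\le e^{C\eta M}FH\,\Lambda(dY). \tag{10}$$

In case (C), fix $x^1$ and let $\psi$ be the density of $x^0$. For fixed $Y$, let $V_t$ be the affine space of those $x^0$ for which $\ell_1=\dots=\ell_t=0$. On the set where all $\Delta_t>0$, the joint law of $(Y,x^0)$ is
$$\psi(x^0)\,FH\prod_{t\le n}\frac{\sqrt{2\pi d_{t-1}}}{\Delta_t}\ \mathrm{vol}_{V_n}(dx^0)\,\Lambda(dY). \tag{11}$$

To verify this, suppose inductively that just before $w_t$ the variable $x^0$ has a density on $V_{t-1}$. Given $x^0$, the vector $w_t$ lies on the hyperplane $\ell_t=0$, with density
$$\frac{\phi_1(w_t)}{\phi_{d_{t-1}}(b_t)\,\|\nabla_{w}\ell_t\|}.$$
For a fixed earlier transcript, $\ell_t$ is a polynomial in $(x^0,w_t)$. On the part of its zero set where both partial gradients are nonzero, the coarea formula gives
$$\frac{\mathrm{vol}_{\{\ell_t=0\}}(dw_t)\ \mathrm{vol}_{V_{t-1}}(dx^0)}{\|\nabla_w\ell_t\|}=\frac{\mathrm{vol}_{V_t}(dx^0)\ dw_t}{\|\nabla_{x^0}\ell_t\|}.$$
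Indeed, both sides equal surface measure divided by the length of the full gradient. The gradient in $x^0$ is taken along $V_{t-1}$ and has length $\Delta_t$. Finally, on $\ell_t=0$,
$$1/\phi_{d_{t-1}}(b_t)=\sqrt{2\pi d_{t-1}}\,\exp\big(\mu_t\langle w_t,x\rangle-\tfrac12\mu_t^2d_{t-1}\big).$$
The steps that reveal $a_t$ only multiply by their densities. This proves (11).

The density $\psi$ is at most $(B\sqrt m)^k$ and is supported in a ball of radius $B\sqrt{k/m}$. A section of this ball of dimension $k-n\ge k/2$ has volume at most $(C/m)^{(k-n)/2}$. Also $d_t\le C$. Under condition 4, the factors of (11) other than $FH$ therefore have integral over $V_n$ at most
$$C^k(4m/k)^{n/2}\le(Cm/k)^k\le e^{C\sqrt{km}}\le e^{C\eta M}. \tag{12}$$

*Step 3: guessing the scalars.* Write $\mu=(\mu_t)_{t\le n}$. On $E_n'$, the vector $\omega=(d_0,\theta,\mu/\sqrt M)\in\mathcal R^{2n+1}$ has norm at most $C$. Choose an $\eta$-net of its possible values, consisting of at most $(C/\eta)^{2n+1}$ of those values.

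Fix a net point $\hat\omega=(\hat d_0,\hat\theta,\hat\mu/\sqrt M)$. Define $\hat d_t,\hat r_t,\hat\Sigma,\hat\rho,\hat F$ from $Y$ and $(\hat d_0,\hat\theta)$ by the same formulas as before, with $\hat\rho=y-\sum_{t<n}\hat\theta_ta_t$. Define $\hat H$ by replacing $(\mu,x)$ with $(\hat\mu,x^1)$ in $H$. Since $\hat\omega$ is a possible value,
$$\hat d_{n-1}>1,\qquad \|\hat\mu\|^2\le(1+\varepsilon)M\le\lambda .$$

On $E_n'\cap\{\|\omega-\hat\omega\|\le\eta\}$, conditions 1 and 2 give
$$I\preceq\Sigma,\hat\Sigma\preceq CI,\quad\|\Sigma-\hat\Sigma\|\le C\eta,\quad\|\rho\|\le C\sqrt M,\quad\|\rho-\hat\rho\|\le C\eta\sqrt M.$$
By (9), $F\le e^{C\eta M}\hat F$. By (2) and condition 3,
$$\ln\frac H{\hat H}=\sum_{t\le n}\langle e_t,\mu_tx-\hat\mu_tx^1\rangle+\frac12\sum_{t\le n}\|Q_{t-1}(\mu_tx-\hat\mu_tx^1)\|^2\le C\eta M.$$
On the same event, the vector $\bar x(Y)=\sum_{t\le n}\hat\theta_tv_t$ satisfies
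$$\|\bar x(Y)-x^1\|\le\|Q_nx\|+\|\theta-\hat\theta\|+\|x^0\|\le\sqrt D+2\eta.$$
None of $\hat F,\hat H,\bar x$ depends on $x^0$. Using (10), or (11) and (12), we conclude that
$$\mathbb P\big(E_n',\ \|\omega-\hat\omega\|\le\eta\big)\le e^{C\eta M}\,\mathbb E_{x^1}\!\int\mathbf 1\{\|\bar x(Y)-x^1\|\le\sqrt D+2\eta\}\,\hat F\hat H\,\Lambda(dY). \tag{13}$$

*Step 4: simulation by a denoiser.* The measure $\hat F\hat H\,\Lambda$ is a probability measure, generated as follows.

- Draw $y\sim\mathcal N(0,\hat d_0I)$.
- Set $w_t=Q_{t-1}\zeta_t$, where the vectors $\zeta_t\sim\mathcal N(\hat\mu_tx^1,I)$ are independent given $x^1$.
- Draw $a_t$ from (3), using $\hat\theta_t,\hat d_{t-1},\hat d_t,\hat r_{t-1}$.

Only the $\zeta_t$ involve the signal, and they can be generated from $z=x+g/\sqrt\lambda$. Replace the entries of $z$ on the coordinates of $x^0$ by fresh $\mathcal N(0,1/\lambda)$ variables, and call the result $z'$. With an independent standard Gaussian $N\times n$ matrix $Z'$, set
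$$[\zeta_1,\dots,\zeta_n]=z'\hat\mu^*+Z'(I-\hat\mu\hat\mu^*/\lambda)^{1/2}.$$
The square root exists because $\|\hat\mu\|^2\le\lambda$. The noise in each row has covariance $I$, as required.

Thus $\bar x(Y)$, computed from the simulated transcript, is a randomized denoiser. The event inside the integral in (13) implies $\|\bar x-x\|\le\sqrt D+3\eta$. If $6\eta+9\eta^2\le\varepsilon$, then (7) bounds its probability by $e^{-\varepsilon M}$. Summing over the net and using (8),
$$\mathbb P(E_n)\le(C/\eta)^{2n+1}e^{(C\eta-\varepsilon)M}+Cn\,e^{-c_1m}.$$
Choose $\eta$ so that also $C\eta\le\varepsilon/2$. Then choose $c$ small enough and sum over $n\le2cm$. ∎

**Proof of Theorem 3.1(a).** We may assume $\mathcal E_1(\alpha)>\beta$. Choose $\tau$ and $0<\beta_1<\beta/2$ such that
$$\Psi(\tau)>\mathcal E_1(\alpha)-\beta/2,\qquad \alpha\tau^2<2(\Psi(\tau)-\beta_1+\nu).$$
Put $D=s(\Psi(\tau)-\beta_1)$ and $R=D+\sigma^2$. There is $\gamma\in(0,1)$ such that $\lambda=2(1-\gamma)L/\tau^2$ satisfies $\lambda\ge(1+\varepsilon)M/R$ for all small $\varepsilon$ and large $N$.

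Generate $x$ by drawing $s$ labelled values and placing them by a uniform injection into $\{1,\dots,N\}$. If $\nu=0$, the law of $X$ is a mixture in which one component is uniform on a bounded set of positive measure. Call the first $m=\lfloor\gamma_0s\rfloor$ values drawn from that component *reserved*. For a small fixed $\gamma_0>0$, they exist w.h.p. If $\nu>0$, no value is reserved.

Call a value *hidden* if it is not reserved and has modulus at most $\tau$. Condition on the mixture labels, on all nonreserved values, and on the positions of all values that are not hidden. For small $\gamma_0$, the law of large numbers shows that w.h.p. the conditional law has two properties:

- The bound $\|x\|^2\le BR$ and either (N) or (C) hold for a fixed $B$.
- The hidden part $x'$ satisfies $\|x'\|^2\ge D+3\beta_1s/4$.

It suffices to verify (7) for these conditional laws. Take $\varepsilon$ so small that $\varepsilon R\le\beta_1s/4$. Restrict the output $f$ of a denoiser to the positions not fixed by the conditioning. The event in (7) implies
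$$\sum_j\big(x'(j)^2-(f(j)-x'(j))^2\big)\ge\beta_1s/2. \tag{14}$$
In particular $\|f\|\le2\tau\sqrt s$, so $J=\{j:|f(j)|>\beta_1/(8\tau)\}$ has at most $C_1s$ elements, with $C_1=C_1(\tau,\beta_1)$. Each term in (14) is at most $\min\{\tau^2,2|f(j)x'(j)|\}$. The terms outside $J$ total at most $\beta_1s/4$. Hence $J$ contains the positions of at least $l=\lceil\beta_1s/(4\tau^2)\rceil$ hidden values.

Fix $l$ hidden labels. Compare the true experiment with one in which these values are omitted from the denoiser's input. In that experiment, given the other positions, the input is independent of the positions of these labels. The probability that $|J|\le C_1s$ and that $J$ contains all $l$ positions is then at most
$$\big(C_1s/(N-s)\big)^l\le(2C_1)^le^{-lL}.$$

Under the true law, the log likelihood ratio between the two joint laws of signal and input is $\mathcal N(v/2,v)$, with $v\le\lambda l\tau^2=2(1-\gamma)lL$. It exceeds $(1-\gamma/2)lL$ with probability at most $e^{-\gamma^2lL/16}$. Summing over the sets of labels, we bound the probability of (14) by
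$$2^s\big(e^{-\gamma^2lL/16}+(2C_1)^le^{-\gamma lL/2}\big)\le e^{-c_2sL},$$
since $L\to\infty$. The constant $c_2>0$ does not depend on $\varepsilon$. Thus (7) holds for small $\varepsilon$, and Theorem 3.3 applies. ∎

**Proof of Theorem 3.1(b).** Put $S_0=\emptyset$ and $h_n=(x-x_n,\sigma)$. Then $z_n-x$ consists of the first $N$ entries of $Gh_{n-1}$. Suppose that the principal submatrix of $G$ on $S^+\cup S_{n-1}\cup S_n$ has norm at most $\delta\le1/2$. Then
$$\|x-x_{S_n}\|\le\mathrm{tail}_{s_n}(x)+2\delta\|h_{n-1}\|, \tag{15}$$
$$\|x_n-x_{S_n}\|\le\Gamma\delta\|h_{n-1}\|+2(1+\Gamma)\delta\big(\|x-x_{S_n}\|+\sigma\big). \tag{16}$$
For (15), let $U=S\cup S_n$. Use $\|(z_n)_{U\setminus S_n}\|\le\|(z_n)_{U\setminus C_{s_n}(x)}\|$ and $\|(z_n-x)_U\|\le\delta\|h_{n-1}\|$. For (16), the normal equations give $\|x_n^*-x_{S_n}\|\le2\delta(\|x-x_{S_n}\|+\sigma)$, and we apply (6).

Define
$$q(u)=\inf\{\tau\ge0:\mathbb P(|X|>\tau)\le u\},\qquad \Theta(u)=\int_u^1q(v)^2\,dv .$$
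The function $\Theta$ is continuous on $[0,1]$, and $\Theta(u)\le\Psi(q(u))$ for $0<u<1$. By the law of large numbers, $\mathrm{tail}_{\lceil us\rceil}(x)^2/s\to\Theta(u)$. If $\Theta(u)>\mathcal E_1(\alpha')$, the definition of $\mathcal E_1$ forces
$$\alpha'q(u)^2\ge2\big(\Psi(q(u))+\nu\big)\ge2(\Theta(u)+\nu).$$

Take $K$ so large that $\Theta$ varies by less than $\frac\beta2\min(1,\alpha/\alpha'-1)$ on intervals of length $1/K$. Let $n_0$ be the largest $n\in\{1,\dots,K\}$ with $\Theta(n/K)\ge\mathcal E_1(\alpha')+\beta/2$, or $0$ if there is none. Then $n_0<K$ and $\Theta(n_0/K)<\mathcal E_1(\alpha')+\beta$. Moreover,
$$\alpha\,q(n/K)^2>2\big(\Theta((n-1)/K)+\nu\big),\qquad1\le n\le n_0. \tag{17}$$

We show by induction on $n\le n_0$ that
$$|S_n\setminus S|=o(s),\qquad\|x_n-x_{S_n}\|=o(\sqrt s),\qquad\|x-x_{S_n}\|^2\le s\Theta(n/K)+o(s). \tag{18}$$
This holds for $n=0$. Assume it for $n-1$. The first bound in (5) gives $\|(z_n-x)_S\|=o(\sqrt s)$. The part of $h_{n-1}$ outside $S^+$ has norm $o(\sqrt s)$. Hence the two bounds in (5) give, uniformly over $J\subseteq\overline S$ with $|J|\le s$,
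$$\|(z_n)_J\|\le\tau_0\sqrt{|J|}+o(\sqrt s),\qquad\tau_0^2=\frac2\alpha\big(\Theta((n-1)/K)+\nu\big).$$

By (17), we can choose $\tau_0<\tau_1<\tau_2<q(n/K)$. Only $o(s)$ entries of $z_n$ outside $S$ have modulus at least $\tau_1$. Since $\mathbb P(|X|>\tau_2)>n/K$, w.h.p. more than $s_n$ entries of $z_n$ on $S$ have modulus above $\tau_1$. Thus $|S_n\setminus S|=o(s)$.

Now (15) and (16) apply with $\delta=o(1)$ and complete the induction. At $n=n_0$, (18) proves (b). ∎

**Proof of Theorem 3.1(c).** Let $\delta=1/(16(1+\Gamma))$. By (5), there is $\gamma\in(0,1)$ such that, with $j=\lceil\gamma s\rceil$, w.h.p.
$$\|G_{S^+\cup J,S^+\cup J}\|\le\delta\quad\text{for all }|J|\le2j.$$
Let $\rho_0=\mathrm{tail}_{s-j}(x)$, so that $\rho_0^2/s\to\Theta(1-\gamma)>0$.

Apply the preceding proof with $\alpha_*<\alpha'<\alpha$ and $\beta=\Theta(1-\gamma)/5$. Then w.h.p. $\mathrm{tail}_{s_n}(x)\le\rho_0/2$ for all $n\ge n_0$, and at $n=n_0$ we have
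$$|S_n\setminus S|<j,\qquad\|h_n\|\le\rho_0. \tag{19}$$

Suppose that (19) holds at $n-1$. If $|S_n\setminus S|\ge j$, then $|S\setminus S_n|\ge j$ as well, because $s_n\le s$. Choose sets $J\subseteq S_n\setminus S$ and $J'\subseteq S\setminus S_n$ of size $j$. Then
$$\rho_0\le\|x_{J'}\|\le\|(z_n)_{J'}\|+\delta\rho_0\le\|(z_n)_J\|+\delta\rho_0\le2\delta\rho_0,$$
a contradiction. So $|S_n\setminus S|<j$, and (15) and (16) give
$$\|h_n\|\le\tfrac98\,\mathrm{tail}_{s_n}(x)+\tfrac14\|h_{n-1}\|\le\rho_0.$$
Thus (19) persists. For $n\ge K$ the tail vanishes, so each iteration divides the error by at least four. Since $\rho_0\le\|x\|$, this proves (c). ∎

**Proof of Theorem 3.2.** For the lower bound, assume $\mathcal E_2(\alpha)>\beta$. Choose $\lambda$ and $0<\beta_1<\beta/2$ such that
$$\mathrm{mmse}(\lambda)>\mathcal E_2(\alpha)-\beta/2,\qquad\alpha<\lambda(\mathrm{mmse}(\lambda)-\beta_1+\nu).$$
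With $D=N(\mathrm{mmse}(\lambda)-\beta_1)$ and $R=D+\sigma^2$, we have $\lambda\ge(1+\varepsilon)M/R$ for small $\varepsilon$ and large $N$.

Choose $\tau$ with $4\mathbb E[X^2;|X|>\tau]\le\beta_1/8$. Let $e'$ be the least mean square error at the same $\lambda$ for $X$ conditioned on $|X|\le\tau$. The corresponding estimator is bounded by $\tau$. Applying it to the unconditioned variable shows that
$$\mathbb P(|X|\le\tau)\,e'\ge\mathrm{mmse}(\lambda)-\beta_1/8.$$

Set aside the first $\lceil\gamma_0N\rceil$ coordinates, for a small fixed $\gamma_0>0$. If $\nu=0$, reserve a fixed positive fraction of them as in the proof of Theorem 3.1(a). Call a coordinate hidden if it is not set aside and its modulus is at most $\tau$. Condition on the sets of reserved and hidden coordinates, and on the values of all other coordinates.

W.h.p. the conditional law satisfies the norm bound and either (N) or (C), with $m$ proportional to $N$. For small $\gamma_0$, the number $N'$ of hidden coordinates also satisfies $N'e'\ge D+3\beta_1N/4$ w.h.p.

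Given $z=x+g/\sqrt\lambda$, the hidden coordinates are independent and lie in $[-\tau,\tau]$. We may clip any denoiser to this interval on them. Its conditional expected squared error on these coordinates is at least $\sum_j\mathrm{Var}(x(j)\mid z(j))$. This is a sum of independent bounded variables with mean $N'e'$.

Apply Hoeffding's inequality first to this sum and then to the error given $z$. The squared error is at least $D+\beta_1N/2$, except with probability $2e^{-c_3N}$, where $c_3>0$ does not depend on $\varepsilon$. Hence (7) holds for small $\varepsilon$, and Theorem 3.3 gives the lower bound.

For the upper bound we use [9, Theorem 1]. AMP with Lipschitz denoisers $f_n$ uses two products per iteration, and its limiting squared errors per coordinate satisfy
$$\epsilon_0=\mathbb EX^2,\qquad \epsilon_{n+1}=\mathbb E\big(f_n(X+Z/\sqrt{\lambda_n})-X\big)^2,\qquad\lambda_n=\frac\alpha{\epsilon_n+\nu}.$$
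By the definition of $\mathcal E_2$, either $\mathrm{mmse}(\lambda_n)\le\mathcal E_2(\alpha')$ or
$$\mathrm{mmse}(\lambda_n)+\nu\le(\alpha'/\alpha)(\epsilon_n+\nu).$$
Lipschitz functions approximate the posterior mean arbitrarily well in $L^2$. So a bounded number of steps brings the error below $\mathcal E_2(\alpha')+\beta$. ∎

## 4. Numerical Results

Table 1 evaluates the noiseless threshold of Model I. The entries come from the formula for $\alpha_*$. They are asymptotic constants, and no simulation is involved. Here $\Phi$ is the standard normal distribution function.

Table 1: The threshold $M\sim\alpha_*s\ln(N/s)$, compared with the constant $2$ of BP.

| Nonzero entries | $\Psi(\tau)$ | Maximizing $\tau$ | $\alpha_*$ | $2/\alpha_*$ |
|---|---|---|---|---|
| Bernoulli $\pm1$ | $\mathbf 1\{\tau\ge1\}$ | 1 | 2 | 1 |
| Uniform on $[-1,1]$ | $\min(\tau,1)^3/3$ | 1 | 2/3 | 3 |
| Gaussian | $2\Phi(\tau)-1-2\tau\phi_1(\tau)$ | 1.37 | 0.428 | 4.7 |
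| Laplace | $2-e^{-\tau}(\tau^2+2\tau+2)$ | 1.45 | 0.340 | 5.9 |

*1)* We always have $\alpha_*\le2$. For Gaussian vectors, Algorithm 1 asymptotically needs about 21% of the measurements required by BP. No algorithm with $o(s)$ products improves this constant.

*2)* For Bernoulli vectors the lower bound requires noise. For every $\nu>0$, the function $\mathcal E_1$ drops from $1$ to $0$ at $\alpha=2(1+\nu)$. Below this value, $o(M)$ products do asymptotically no better than the estimate $\hat x=0$.

*3)* For noiseless vectors whose moduli are uniform on $[1,1+\eta]$, we have $\alpha_*\ge2/(1+\eta)^2$. Hence no algorithm with $o(s)$ products achieves a constant below $2$ for all entry laws.

## 5. Conclusion

For Gaussian sensing matrices, and under the stated noise or continuity assumption, we have determined the error attainable with few matrix–vector products in two standard random signal models, outside a countable set of sampling ratios. With sublinear sparsity, graded hard thresholding pursuit attains it with any inner solver satisfying (6). When $M$ is proportional to $N$, AMP attains it. A fixed improvement requires a number of products proportional to $M$, or to $s$ in the noiseless sublinear case. The lower bounds rely on rotation invariance, and their extension to Bernoulli sensing matrices remains open.
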